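# The Gradient Complexity of Sliding-Window Local Regret in Online Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many gradient evaluations are needed to control the sliding-window local regret of Hazan, Singh and Zhang. With window $w$ and horizon $T$, the optimal regret has order $T/w^2$, and their method attains it with $O(w^2)$ gradients per round. We prove that with $q$ gradient queries per round, each of variance at most $\sigma^2$, the minimax regret is
$$\Theta\!\left(T\Big(\frac1{w^2}+\min\Big\{\frac1{(qw)^{2/3}},\frac1{q\sqrt w}\Big\}+\frac{\sigma}{\sqrt{qw}}\Big)\right).$$
In particular, $\Theta(w^{3/2}+\sigma^2w^3)$ queries per round are necessary and sufficient for optimal regret. For deterministic learners with exact gradients, the rate is $\Theta(T/w^2+T/q)$. The upper bounds charge the progress of one proximal-gradient trajectory to the gradient-variation budget of the window averages. The lower bounds apply to arbitrary learners and use bounded, Lipschitz, smooth losses on a set of diameter at most one. We also show that linear regret is unavoidable if the older half of the window cannot be queried.

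**Keywords:** online nonconvex optimization, local regret, oracle complexity, variance reduction, lower bounds

## 1 Introduction

### 1.1 The Query-Limited Online Nonconvex Model

We consider an online problem with losses $f_1,\dots,f_T$ and a known regularizer $g$, under the following standing assumptions.

- The regularizer is $g=g_0+\delta_{\mathcal C}$, where $g_0:\mathbb R^d\to\mathbb R$ is convex and $\delta_{\mathcal C}$ is the indicator of a compact convex set of diameter at most $1$.
- Each loss, possibly nonconvex, satisfies $|f_t|\le1$ and $\|\nabla f_t\|\le1$ on $\mathcal C$, and $\nabla f_t$ is $1$-Lipschitz there.

By rescaling, other fixed values of these bounds change only the constant factors below.

**Oracle model.** In round $t$ the learner plays $x_t\in\mathcal C$ and then makes at most $q\ge1$ adaptive queries. A query is a pair $(j,x)$ with $j\le t$ and $x\in\mathcal C$. Conditionally on the past, its answer $\widehat\nabla f_j(x)$ has mean $\nabla f_j(x)$ and mean squared error at most $\sigma^2$. The level $\sigma\in[0,1]$ is known, and $\sigma=0$ means exact gradients.

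**Benchmark and regret.** Set $f_t=0$ for $t\le0$, and fix a window $w$ and a stepsize $\eta\in(0,1]$. Define
$$S_t:=\frac1w\sum_{j=t-w+1}^{t}f_j,\qquad \mathcal P^g_\eta(x;v):=\frac1\eta\big(x-\operatorname{prox}_{\eta g}(x-\eta v)\big).$$
The sliding-window local regret of [12], in the composite form of [11], is
$$\operatorname{Reg}_w(T):=\sum_{t=1}^T\big\|\mathcal P^g_\eta(x_t;\nabla S_t(x_t))\big\|^2 .$$

Let $\mathfrak R_\sigma(T,w,q)$ be the minimax expected regret of randomized learners. The worst case is over the dimension, the regularizer, the loss sequence and the oracle. Let $\mathfrak R_{\det}(T,w,q)$ be the same quantity for deterministic learners with exact gradients.

Hazan, Singh and Zhang [12] showed that the optimal regret is $\Theta(T/w^2)$ when queries are unlimited. Their method takes $O(w)$ steps per round on average, and each step evaluates $w$ gradients. With $w$ noisy gradients per round they obtain $O(T/w)$. This leaves open whether either cost is necessary, and what a smaller budget can achieve.

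### 1.2 Contribution and Main Results

We answer these questions for all budgets at once. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

**Theorem 1.1 (Minimax local regret).** For all $w\ge8$, $T\ge2w$, $q\ge1$ and $\sigma\in[0,1]$,
$$\mathfrak R_\sigma(T,w,q)\asymp T\left(\frac1{w^2}+\min\Big\{\frac1{(qw)^{2/3}},\frac1{q\sqrt w}\Big\}+\frac\sigma{\sqrt{qw}}\right),\tag{1.1}$$
$$\mathfrak R_{\det}(T,w,q)\asymp T\left(\frac1{w^2}+\frac1q\right).\tag{1.2}$$
The lower bounds hold even if the learner may distribute its $qT$ queries freely over the rounds.

The table lists some consequences.

| | Deterministic, exact | Randomized, exact | Noisy, $\sigma=1$ |
|---|---|---|---|
| Regret for $q=1$ | $T$ | $T/w^{2/3}$ | $T/w^{1/2}$ |
| Regret for $q=w$ | $T/w$ | $T/w^{3/2}$ | $T/w$ |
| Least $q$ for regret $O(T/w^2)$ | $w^2$ | $w^{3/2}$ | $w^3$ |

The contributions are the following.

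- **A faster method.** Optimal regret is attained with a factor $\sqrt w$ fewer gradients than in [12]. The budget is respected in every round.
- **Matching lower bounds.** One construction gives all the query-dependent terms of (1.1) and (1.2), with no span assumption. It shows that the query count of [12] is optimal among deterministic methods.
- **Necessity of old losses.** A learner that can query only the latest $w/2$ losses has regret $\Omega(T)$, however large $q$ is (Theorem 4.1).

### 1.3 Related Work

**Local regret.** The framework of [12] was extended to composite losses by Hallak, Mertikopoulos and Cevher [11], and has also been studied for bilevel problems [13]. Guan, Zhou and Liang [8] raised the question of limited oracle access. Their oracles evaluate the window average itself, and they prove a lower bound for one gradient of $S_t$ per round. Such a call costs $w$ of our queries and does not allow individual losses to be sampled. Their later work [9] treats unsmoothed losses.

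**Variation budgets.** Our starting point is the work of Hallak [10], who measures stationarity on the instantaneous losses. He normalizes the losses at an anchor point and telescopes the proximal-gradient decrease across rounds. One trajectory then pays only for the gradient variation of the sequence. A value-based telescoping appears earlier in [12].

The paper [10] rejects window averages as a benchmark and does not study their query complexity. We apply its argument to these averages, whose variation is small for every loss sequence.

**Variance reduction.** Recursive gradient estimators are due to Nguyen et al. [14] and Fang et al. [7]. Multilevel versions appear in [19], and binary-tree versions in private optimization [2, 3]. We use a tree, with batch sizes chosen so that the costs of sampling and of oracle noise add, with no logarithmic factor.

**Offline lower bounds.** We borrow several devices:

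- chains of hidden directions, from Carmon et al. [5];
- rarely informative noise, from Arjevani et al. [1];
- the adversary that withholds information from the first half of the queried components, from Woodworth and Srebro [16] (see [6] for nonconvex sums).

For sums of $n$ terms, the bound $\Omega(\sqrt n/\varepsilon^2)$ was first proved under average smoothness [7, 18]. The dense weak hiding technique [15], extended in [17], handles individual smoothness by giving each component a weak signal about a hidden direction. We use this principle too.

**Positioning of the present work.** The nonconvex lower bounds above are stated for unconstrained problems, under a bound on the initial gap of the average. The online model requires every individual loss to be bounded and Lipschitz. Our construction meets these requirements on a set of bounded diameter, by activating one hidden direction at a time and reusing one ball for all of them.

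### 1.4 Mathematical Preliminaries and Notation

Norms are Euclidean, $B^m$ is the unit ball of $\mathbb R^m$, and $\Delta_N$ is the probability simplex with vertices $e_1,\dots,e_N$. We use the descent lemma and the nonexpansivity of proximal maps [4].

**Lemma 1.1 (Residual estimates).** Let $x\in\operatorname{dom}g$ and $v\in\mathbb R^d$.

(a) $\|\mathcal P^g_\eta(x;v)\|\le\operatorname{dist}(0,v+\partial g(x))$.

(b) If $g=\delta_{\mathcal X}$ for a compact convex set $\mathcal X$, then for every $x'\in\mathcal X$,
$$\langle v,x-x'\rangle\le(\operatorname{diam}\mathcal X+\eta\|v\|)\,\|\mathcal P^g_\eta(x;v)\|.$$

*Proof.* If $u\in\partial g(x)$, then $x=\operatorname{prox}_{\eta g}(x+\eta u)$, so (a) follows from nonexpansivity.

For (b), write $\mathcal P=\mathcal P^g_\eta(x;v)$ and $x^+=x-\eta\mathcal P$. Optimality of the projection gives $\langle v,x^+-x'\rangle\le\langle\mathcal P,x^+-x'\rangle$. Add the inequality $\langle v,x-x^+\rangle\le\eta\|v\|\|\mathcal P\|$. ∎

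Part (b) is the linear case of the comparison between local and dynamic regret in [10].

## 2 Limits of Query-Limited Learning

We build losses whose average is far from stationary until $N$ hidden keys have been found. We then show that each key costs many queries.

### 2.1 A family of hard losses

Fix a nondecreasing $C^\infty$ function $\gamma$ with $\gamma=0$ on $(-\infty,\frac12]$, $\gamma=1$ on $[\frac34,\infty)$, and $\gamma'\le8$. Let $\phi(s)=\int_{-\infty}^s\gamma(r+\frac14)\,dr$. Then $\phi=0$ on $(-\infty,\frac14]$, $\phi'=1$ on $[\frac12,\infty)$, and $\gamma'\le8\phi'$. Set
$$A_2=113,\qquad A_1=8A_2+1,\qquad A_0=8(A_1+2)+1 .$$

The parameters are positive integers $N,n,d_0$ and a signal level $\theta\in(0,1]$ with $\theta N\ge1$. The variables are
$$z_1,\dots,z_N\in B^{d_0},\qquad c\in\Delta_N,\qquad y\in B^{Nnd_0}.$$
We take $g=\delta_{\mathcal C}$, where $\mathcal C$ consists of the points
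$$x=\Big(\frac{z}{4\sqrt N},\ \frac{c}{4\sqrt{\theta N}},\ \frac{y}{4\sqrt{\theta N}}\Big).\tag{2.1}$$
Its squared diameter is at most $\frac4{16}+\frac{6}{16\theta N}\le1$.

Each index $k\in[N]$, called a *lock*, has two hidden unit vectors. The first is its *key* $v_k\in\mathbb R^{d_0}$. The second is a vector $u_k$ supported on the $k$-th group of $nd_0$ coordinates of $y$. Write
$$s_k=\langle v_k,z_k\rangle,\qquad p_k=\langle u_k,y\rangle,\qquad\gamma_k=\gamma(s_k),$$
with the conventions $\gamma_0=1$ and $\gamma_{N+1}=0$. For a tuple of vectors $\xi=(\xi_1,\dots,\xi_N)$, define
$$U=\sum_{k=1}^N\Big[A_0\phi(s_k)+A_1(\gamma_{k-1}-\gamma_k)c_k+\big(\gamma_{k+1}+\gamma_{k-1}\gamma(p_k)\big)s_k\Big],$$
$$W_\xi=A_2\sum_{k=1}^N\gamma(c_k)\langle\xi_k,y\rangle,\qquad \ell_\xi(x)=-\frac aN\Big(U+\frac1\theta W_\xi\Big).$$
The universal constant $a>0$ is fixed in the next proof. Since $\ell_\xi$ is affine in $\xi$, losses whose tuples average to $\theta u=(\theta u_1,\dots,\theta u_N)$ have average
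$$\Phi:=\ell_{\theta u}=-\frac aN(U+W_u).$$

Descent on $\Phi$ proceeds in cycles. Once $k-1$ keys are set, the second term of $U$ draws $c$ to $e_k$. This activates the $k$-th term of $W_u$, which draws $y$ to $u_k$. The third term of $U$ then reveals $v_k$, and the first term holds it in place.

**Lemma 2.1 (Regularity).** If $\|\xi_k\|\le1$ for all $k$, then $\ell_\xi$ satisfies the standing assumptions, and $\|\nabla\ell_\xi-\nabla\ell_0\|\le(\theta N)^{-1/2}$ on $\mathcal C$.

*Proof.* We first differentiate with respect to $(z,c,y)$. The map $(z,c,y)\mapsto(s,c,p)$ is linear with norm at most one.

The $k$-th summand of $U$ is a smooth function of $(s_{k-1},s_k,s_{k+1},c_k,p_k)\in[-1,1]^5$. Its value and first two derivatives are universally bounded, and each variable occurs in at most three summands. Hence, for a universal constant $C_1$,
$$|U|\le C_1N,\qquad\|\nabla U\|\le C_1\sqrt N,\qquad\|\nabla^2U\|\le C_1 .$$

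At most one coordinate of $c$ exceeds $\frac12$. Thus at most one summand of $W_\xi$ has a nonzero value, gradient or Hessian at a given point. Enlarging $C_1$, we may assume that $|W_\xi|$, $\|\nabla W_\xi\|$ and $\|\nabla^2W_\xi\|$ are at most $C_1$, and that $C_1\ge3A_0$.

After the scaling (2.1), the value, gradient and Hessian of $\ell_\xi$ are bounded by
$$2aC_1,\qquad 4aC_1+4aC_1(\theta N)^{-1/2},\qquad 32aC_1,$$
respectively. The second gradient term is the contribution of $W_\xi$. Take $a=1/(32C_1)$. ∎

**Lemma 2.2 (No stationary point before the last key).** Let $\omega\in[\frac14,1]$. If $x\in\mathcal C$ has $s_N\le\frac34$, then
$$\|\mathcal P^g_\eta(x;\omega\nabla\Phi(x))\|\ge\frac a{12}\sqrt{\theta/N}.$$

*Proof.* Let $R=U+W_u$. We find one of the blocks $z_1,\dots,z_N,c,y$ with two properties:

- the gradient of $R$ in that block has norm at most $C_1$;
- its inner product with some feasible displacement of the block is at least $\frac14$.

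In $U$, the coefficient of $\gamma_k$ has absolute value at most $A_1+2$. Since $\gamma'\le8\phi'$,
$$3A_0\ \ge\ \frac{\partial R}{\partial s_k}\ \ge\ \phi'(s_k)+\gamma_{k+1}+\gamma_{k-1}\gamma(p_k).\tag{2.2}$$

**Step 1: The key blocks.** Suppose that, for some $k$, we have $s_k\le\frac34$ and the right side of (2.2) is at least one. Then the displacement $v_k-z_k$ has the required properties.

Otherwise, every $k$ with $s_k\le\frac34$ satisfies
$$s_k<\tfrac12,\qquad\gamma_{k+1}<1,\qquad\gamma_{k-1}\gamma(p_k)<1.$$
So all $\gamma_i$ lie in $\{0,1\}$, a zero is followed only by zeros, and $\gamma_N=0$. Let $k$ be the first index with $\gamma_k=0$. Then $\gamma_{i-1}-\gamma_i=\mathbf 1\{i=k\}$ for all $i\in[N]$, and $p_k<\frac34$.

**Step 2: The simplex block.** We now have $\nabla_cR=A_1e_k+A_2(\gamma'(c_i)p_i)_i$. The second vector has at most one nonzero entry, so $\|\nabla_cR\|\le A_1+8A_2\le C_1$. Since $\|e_k-c\|_\infty=1-c_k$,
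$$\langle\nabla_cR,e_k-c\rangle\ge(A_1-8A_2)(1-c_k)=1-c_k .$$
This suffices if $c_k\le\frac34$.

**Step 3: The block $y$.** If $c_k>\frac34$, then
$$\nabla_yR=A_2u_k+\sum_i\gamma_{i-1}\gamma'(p_i)s_iu_i .$$
The $u_i$ are orthonormal, so at most three of the $p_i$ exceed $\frac12$. The sum therefore has norm at most $8\sqrt3<14$. Hence $\|\nabla_yR\|\le C_1$, and
$$\langle\nabla_yR,u_k-y\rangle\ge A_2/4-28=\tfrac14.$$

**Step 4: Passing to the residual.** Let $\varrho$ be the scale factor of the chosen block in (2.1). It satisfies $1/(4\sqrt N)\le\varrho\le1/(4\sqrt{\theta N})$.

In the variable $x$, the block has diameter at most $2\varrho$. The corresponding part of $\omega\nabla\Phi$ has norm at most $aC_1/(N\varrho)\le\varrho$. Projection onto $\mathcal C$ acts blockwise, so Lemma 1.1(b), applied to this block, gives
$$\|\mathcal P^g_\eta(x;\omega\nabla\Phi(x))\|\ge\frac{\omega a/(4N)}{3\varrho}\ge\frac a{12}\sqrt{\theta/N}.\qquad∎$$

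### 2.2 Hiding the keys

Divide time into *phases* of $2w$ rounds, and set $Q=16qw$. In each phase, draw fresh vectors $v_k$ and $u_k$. Their nonzero coordinates are independent uniform signs, scaled by $d_0^{-1/2}$ and $(nd_0)^{-1/2}$ respectively.

We will choose $n\le w/2$ tuples $\xi^1,\dots,\xi^n$ with average $\theta u$. Let $m=n\lfloor w/(2n)\rfloor\in[w/4,w/2]$. The first $m$ losses of the phase are equally many copies of $\ell_{\xi^1},\dots,\ell_{\xi^n}$, and all other losses are zero. Hence
$$S_t=\frac mw\,\Phi\quad\text{in rounds }m,\dots,w\text{ of the phase.}\tag{2.3}$$

A query to one of these $m$ losses is *charged* to lock $k$ if $c_k>\frac12$. It is charged to at most one lock, and its answer depends on $\xi$ only through the entry $\xi_k$ of that lock. We use three constructions, each with a rule that declares locks *open*.

**(R) Randomized learners, exact gradients.** Set
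$$n=\min\{\lfloor w/2\rfloor,\lfloor Q^{2/3}\rfloor\},\qquad\theta=n^{-1/2},\qquad N=\lceil16Q/n\rceil .$$
Split the support of $u_k$ into $n$ parts of size $d_0$. Let $\xi^j_k$ be $\sqrt n$ times the restriction of $u_k$ to the $j$-th part. These are unit vectors with average $\theta u_k$. A lock is open once more than $n/16$ queries have been charged to it.

**(D) Deterministic learners, exact gradients.** Set
$$n=2\lfloor w/4\rfloor,\qquad\theta=\tfrac12,\qquad N=\lceil2Q/n\rceil.$$
For each $k$, half of the vectors $\xi^j_k$ are $0$ and half are $u_k$. Which ones are zero is decided in the proof below. A lock is open once more than $n/2$ queries have been charged to it.

**(N) Noisy gradients, $\sigma>0$.** Set
$$n=\theta=1,\qquad\xi^1=u,\qquad N=\lceil2\sqrt Q/\sigma\rceil,\qquad\pi=\min\{1,1/(N\sigma^2)\}.$$
A query to $\ell_u$ returns $\nabla\ell_{\beta u/\pi}(x)$, with a fresh $\beta\sim\operatorname{Bernoulli}(\pi)$. This answer is unbiased. By Lemma 2.1, its variance is at most $(1-\pi)/(\pi N)\le\sigma^2$. A lock is open once a query charged to it has had $\beta=1$.

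In all three cases $\theta N\ge1$. Call a phase *good* if $s_N<\frac14$ at every point played in its first $w$ rounds and before its $(Q+1)$-st query.

**Lemma 2.3 (The last key stays hidden).** Let $d_0$ satisfy $(Q+w)(N+1)e^{-d_0/32}\le\frac14$, and condition on all earlier phases. In cases (R) and (N), the phase is good with probability at least $\frac12$. In case (D), some choice of its losses makes it good.

*Proof.* Fix the learner's random seed.

**Step 1: A simulated run.** At any moment, let $\kappa$ be the first closed lock. Let $U^\kappa$ be obtained from $U$ by setting $s_k=p_k=0$ for all $k\ge\kappa$.

Simulate the learner, answering queries to the $m$ hard losses with $U^\kappa$ in place of $U$. Here $\kappa$ is evaluated just before the query. Other queries are answered as usual. Stop after the play of round $w$, at an attempted $(Q+1)$-st query, or when all locks are open, whichever comes first.

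In case (D), put $\xi^j_k=0$ for the first $n/2$ distinct indices $j$ whose queries are charged to $k$, and $\xi^j_k=u_k$ for later ones. When the simulation stops, complete the assignment so that exactly half are zero. This defines fixed losses.

**Step 2: Some lock remains closed.** In cases (R) and (D), opening all locks requires more than $Q$ queries. In case (N), it requires at least $N$ queries with $\beta=1$. The expected number of such queries is at most $Q\pi\le N/4$. So in every case, all locks open with probability at most $\frac14$.

**Step 3: The learner does not guess.** Call a queried or played point *exceptional* if $p_\kappa\ge\frac12$, or if $s_k\ge\frac14$ for some $k\ge\kappa$.

The simulation exposes only the pairs $(u_k,v_k)$ with $k<\kappa$ and the entries $\xi_k$ used by charged queries. Given this information and the past oracle coins, the next point is determined. All unexposed signs are still independent and uniform.

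No key $v_k$ with $k\ge\kappa$ has been exposed. Since lock $\kappa$ is closed, the exposed part of $u_\kappa$ has norm at most $\frac14$ in case (R), and it is empty in the other cases. By Hoeffding's inequality, each of the at most $N+1$ unexposed vectors has inner product at least $\frac14$ with the relevant block with probability at most $e^{-d_0/32}$.

There are at most $Q+w$ points. Thus some point is exceptional with probability at most $\frac14$.

**Step 4: The two runs agree.** Near a nonexceptional point, $\phi(s_k)=\gamma_k=0$ for all $k\ge\kappa$, and $\gamma(p_\kappa)=0$. For these $k$, the coefficient $\gamma_{k+1}+\gamma_{k-1}\gamma(p_k)$ of $s_k$ also vanishes. Therefore $U=U^\kappa$ near the point.

With probability at least $\frac12$, some lock stays closed and no point is exceptional. On this event, induction over the queries shows that the real and simulated runs coincide, so the phase is good. In case (D), fix any outcome in this event. ∎

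### 2.3 Regret lower bounds

**Theorem 2.1 (Lower bounds).** Let $w\ge8$ and $T\ge2w$. The lower bounds in (1.1) and (1.2) hold for learners that make at most $qT$ queries in total.

*Proof.* There are $P=\lfloor T/(2w)\rfloor\ge T/(4w)$ complete phases. Set any remaining losses to zero. It suffices to prove each term of the bounds separately.

**Step 1: The terms that depend on $q$.** At most $qT/Q\le P/4$ phases contain more than $Q$ queries. By Lemma 2.3, the expected number of good phases with at most $Q$ queries is therefore at least $P/4$. In case (D), we choose the phases one after another so that all of them are good.

In each such phase, (2.3) and Lemma 2.2 apply to at least $w/2$ rounds. Hence
$$\mathbb E\operatorname{Reg}_w(T)\ge\frac P4\cdot\frac w2\cdot\frac{a^2\theta}{144N}\gtrsim\frac{T\theta}N .$$
The three constructions give
$$\text{(R)}\ \ \frac\theta N\gtrsim\frac{\sqrt n}{Q}\gtrsim\min\Big\{\frac1{q\sqrt w},\frac1{(qw)^{2/3}}\Big\},\qquad\text{(D)}\ \ \frac\theta N\gtrsim\frac1q,\qquad\text{(N)}\ \ \frac\theta N\gtrsim\frac\sigma{\sqrt{qw}} .$$
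In cases (R) and (N), averaging yields a fixed loss sequence with at least this expected regret. The exact oracle of case (R) is admissible for every $\sigma$.

**Step 2: The term $T/w^2$.** This bound is due to [12], and we include the short argument. Let $\mathcal C=[-\frac12,\frac12]$. For $i\le\lfloor w/2\rfloor$, rounds $2i-1$ and $2i$ of a phase have losses $\zeta_ix$ and $-\zeta_ix$, with fresh random signs $\zeta_i$. All other losses vanish.

In round $2i-1$ we have $S_t(x)=\zeta_ix/w$, and $x_t$ is independent of $\zeta_i$. With probability at least $\frac12$, $\zeta_ix_t\ge0$. Lemma 1.1(b) with $x'=-\zeta_i/2$ then gives a residual of at least $1/(4w)$. Sum the squares over these $P\lfloor w/2\rfloor\gtrsim T$ rounds. ∎

## 3 Methods and Guarantees

Our method freezes the window for a block of rounds. It spends the queries of that block on $K$ proximal-gradient steps, continuing the trajectory of the previous block. One of the resulting iterates is played throughout the next block.

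We bound the Fermat residual
$$r_t(x):=\operatorname{dist}(0,\nabla S_t(x)+\partial g(x)).$$
By Lemma 1.1(a), this controls the regret for every $\eta$.

### 3.1 The Variability Budget of Window Averages

Since $S_t-S_{t-1}=(f_t-f_{t-w})/w$, for all $x\in\mathcal C$ we have
$$\|\nabla S_t(x)-\nabla S_{t'}(x)\|\le\frac{2|t-t'|}w,\qquad r_t(x)\le r_{t'}(x)+\frac{2|t-t'|}w.\tag{3.1}$$
The window averages thus have gradient-variation budget at most $2T/w$. The next lemma is the anchoring argument of [10] for this sequence.

**Lemma 3.1 (Total decrease is paid for by variation).** Let $\lambda\ge1$ be an integer and $F_i=S_{i\lambda}+g$. If $x^{(0)}\in\arg\min g$ and $x^{(1)},\dots,x^{(I+1)}\in\mathcal C$, then
$$\sum_{i=0}^I\big(F_i(x^{(i)})-F_i(x^{(i+1)})\big)\le\frac{2I\lambda}w .$$

*Proof.* Anchor at the last point by setting $\tilde F_i=F_i-F_i(x^{(I+1)})$. The sum equals
$$\tilde F_0(x^{(0)})+\sum_{i=1}^I(\tilde F_i-\tilde F_{i-1})(x^{(i)}).$$
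The first term is nonpositive because $F_0=g$. Each function $\tilde F_i-\tilde F_{i-1}$ vanishes at the anchor and is $(2\lambda/w)$-Lipschitz by (3.1). The claim follows since $\operatorname{diam}\mathcal C\le1$. ∎

### 3.2 Multilevel Proximal-Gradient Method

A recursive estimator accumulates oracle noise at every step. We therefore arrange the recursion as a binary tree.

Let $K$ be a power of two, and let $E=2^H$ be the largest power of two not exceeding $\min\{K,\sqrt w\}$. Set
$$\tau=\sigma^2K^2,\qquad b_h=\big\lceil3\cdot4^h\,2^{(H-h)/2}+\tau\,2^{h/2}\big\rceil\quad(0\le h<H).$$
The *level* of a positive integer $k$ is the largest $h$ such that $2^h$ divides $k$. Random indices below are drawn independently and uniformly from the frozen window.

> **Algorithm 1: Multilevel proximal gradient on a frozen window**
>
> **Input:** a window average $S=S_t$ and a point $y_0\in\mathcal C$.
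>
> For $k=0,\dots,K-1$:
>
> 1. If $E$ divides $k$ and $K^2\le w$, let $G_k$ be the average of $\widehat\nabla f_j(y_k)$ over $K^2$ random indices $j$.
> 2. If $E$ divides $k$ and $K^2>w$, query each loss of the window $1+\lfloor\tau/w\rfloor$ times at $y_k$. Let $G_k$ be the average answer.
> 3. Otherwise, let $h<H$ be the level of $k$, put $k'=k-2^h$, and use $b_h$ random indices to form
> $$G_k=G_{k'}+\frac1{b_h}\sum_{i=1}^{b_h}\big(\widehat\nabla f_{j_i}(y_k)-\widehat\nabla f_{j_i}(y_{k'})\big).$$
> 4. Set $y_{k+1}=\operatorname{prox}_{g/2}(y_k-G_k/2)$.
>
> **Output:** the last iterate $y_K$, and a point $\hat y$ drawn uniformly from $y_1,\dots,y_K$.

Write $\varepsilon_k=G_k-\nabla S(y_k)$ and $D_k=y_{k+1}-y_k$. Sums over $k$ range from $0$ to $K-1$.

**Lemma 3.2 (Cost and error of the estimator).** Algorithm 1 makes at most $14K(E+\tau)$ queries, and
$$\sum_k\mathbb E\|\varepsilon_k\|^2\le\sum_k\mathbb E\|D_k\|^2+\frac9K .$$

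*Proof.* **Step 1: Cost.** Line 1 uses $K^2=E^2$ queries. Line 2 uses at most $w+\tau\le4E^2+\tau$.

Each group of $E$ consecutive indices contains $E/2^{h+1}$ indices of level $h<H$. Over such a group, line 3 uses
$$E\sum_{h<H}2^{-h}b_h\le E(7.25E+3.42\tau+2)$$
queries. A group therefore costs at most $14E(E+\tau)$, and there are $K/E$ groups.

**Step 2: Error of one update.** If $E$ divides $k$, then $\mathbb E\|\varepsilon_k\|^2\le2/K^2$. Indeed, each sample in line 1 has variance at most $1+\sigma^2$. Line 2 has no sampling error and averages more than $\tau$ answers.

In line 3, the increment $\varepsilon_k-\varepsilon_{k'}$ has conditional mean zero. Smoothness of the individual losses gives
$$\mathbb E\|\varepsilon_k\|^2\le\mathbb E\|\varepsilon_{k'}\|^2+\frac{\mathbb E\|y_k-y_{k'}\|^2+2\sigma^2}{b_h}.\tag{3.2}$$

**Step 3: Summing over the tree.** Unroll (3.2) along the chain $k,k',(k')',\dots$ until a multiple of $E$ is reached. The chain contains at most one index of each level.

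An index $i$ of level $h<H$ lies on the chains of exactly the $2^h$ indices in $[i,i+2^h)$. By Cauchy–Schwarz,
$$\|y_i-y_{i'}\|^2\le2^h\sum_{i'\le l<i}\|D_l\|^2 .$$
The intervals $[i',i)$ belonging to a given level are disjoint. Consequently,
$$\sum_k\mathbb E\|\varepsilon_k\|^2\le\frac2K+\Big(\sum_{h<H}\frac{4^h}{b_h}\Big)\sum_k\mathbb E\|D_k\|^2+K\sum_{h<H}\frac{2\sigma^2}{b_h}.$$
The coefficient in parentheses is at most $\frac13\sum_{i\ge1}2^{-i/2}<1$. The last term is at most $\frac2K\sum_{h\ge0}2^{-h/2}<\frac7K$. ∎

**Lemma 3.3 (Stationarity within a block).** Let $F=S_t+g$. The output of Algorithm 1 satisfies
$$\mathbb E\,r_t(\hat y)^2\le\frac{32}K\,\mathbb E\big[F(y_0)-F(y_K)\big]+\frac{180}{K^2}.\tag{3.3}$$

*Proof.* Optimality of the proximal step gives $-G_k-2D_k\in\partial g(y_{k+1})$. Convexity of $g$ and the descent lemma then yield
$$F(y_{k+1})-F(y_k)\le-\langle\varepsilon_k,D_k\rangle-\tfrac32\|D_k\|^2\le\tfrac12\|\varepsilon_k\|^2-\|D_k\|^2.\tag{3.4}$$
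The same subgradient shows that
$$r_t(y_{k+1})^2\le(3\|D_k\|+\|\varepsilon_k\|)^2\le12\|D_k\|^2+4\|\varepsilon_k\|^2.\tag{3.5}$$

Let $\Gamma=\mathbb E[F(y_0)-F(y_K)]$. Summing (3.4) and using Lemma 3.2, we obtain
$$\sum_k\mathbb E\|D_k\|^2\le2\Gamma+\frac9K,\qquad\sum_k\mathbb E\|\varepsilon_k\|^2\le2\Gamma+\frac{18}K .$$
Averaging (3.5) over $k$ gives (3.3). ∎

**Remark 3.1 (Deterministic variant).** With exact gradients and any integer $K\ge1$, take $G_k=\nabla S(y_k)$, at a total cost of $Kw$ queries. Output $\hat y=y_{k+1}$ for an index $k$ minimizing $\|D_k\|$. Then (3.4) and (3.5) give (3.3) without expectations.

### 3.3 Online Frozen-Window Method

> **Algorithm 2: Online frozen-window proximal gradient**
>
> **Input:** $K\le w$. Set $\lambda=\lceil w/K\rceil$ and $\hat x_{-1}=x^{(0)}\in\arg\min g$.
>
> For $i=0,1,\dots$, during the block of rounds $i\lambda+1,\dots,(i+1)\lambda$:
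>
> 1. Play $\hat x_{i-1}$.
> 2. Run Algorithm 1, or its deterministic variant, on $S_{i\lambda}$ from $x^{(i)}$, making at most $q$ queries per round.
> 3. Set $x^{(i+1)}=y_K$ and $\hat x_i=\hat y$.

The inner method finishes within its block whenever it needs at most $qw/K$ queries.

**Theorem 3.1 (Local regret of the frozen-window method).** If the inner method needs at most $qw/K$ queries, then
$$\mathbb E\operatorname{Reg}_w(T)\le\frac{744\,T}{K^2}.$$

*Proof.* Let round $T$ lie in block $I+1$, so that $(I+1)\lambda<T$. Note that $\lambda\le2w/K$.

A round $t$ of block $i+1$ has $t-i\lambda\le2\lambda$. By (3.1),
$$r_t(x_t)\le r_{i\lambda}(\hat x_i)+8/K .$$
In block $0$ we have $r_t(x_t)\le8/K$, because $r_0(x^{(0)})=0$. Lemma 1.1(a) now gives
$$\operatorname{Reg}_w(T)\le\frac{128T}{K^2}+2\lambda\sum_{i=0}^Ir_{i\lambda}(\hat x_i)^2 .$$
Apply (3.3) to each block, conditionally on the past, and sum the decreases with Lemma 3.1:
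$$\mathbb E\operatorname{Reg}_w(T)\le\frac{128T}{K^2}+2\lambda\cdot\frac{32}K\cdot\frac{2T}w+\frac{360T}{K^2}\le\frac{744T}{K^2}.\qquad∎$$

Each frozen objective is fixed before its block begins, and Lemma 3.1 holds pathwise. The theorem therefore also covers adaptively chosen losses.

It remains to choose $K$.

*Proof of Theorem 1.1.* The lower bounds are Theorem 2.1.

For the upper bound in (1.2), use the deterministic variant with $K=\min\{w,\lfloor\sqrt q\rfloor\}$. Then $Kw\le qw/K$, so Theorem 3.1 applies, and $K^{-2}\le w^{-2}+4/q$.

For (1.1), first suppose that $qw<28$. Always playing a minimizer of $g$ has regret at most $T$, which is enough in this case.

Otherwise, let $K\le w$ be the largest power of two satisfying
$$14K^2\big(\min\{K,\sqrt w\}+\sigma^2K^2\big)\le qw .$$
The value $K=1$ satisfies this condition, so $K$ is well defined. By Lemma 3.2, Theorem 3.1 applies. Since $2K$ is not admissible, at least one of the following holds:

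- $2K>w$, and then $K^{-2}\lesssim w^{-2}$;
- $K^2\min\{K,\sqrt w\}\gtrsim qw$, and then $K^{-2}\lesssim\min\{(qw)^{-2/3},(q\sqrt w)^{-1}\}$;
- $\sigma^2K^4\gtrsim qw$, and then $K^{-2}\lesssim\sigma/\sqrt{qw}$.

Each alternative gives the upper bound in (1.1). ∎

## 4 Special Case: Learners Without Access to Old Losses

Hallak [10] observes that window-based methods revisit past losses, which standard online feedback may not allow. We show that no method can avoid this. The theorem covers, in particular, learners that can query only the current loss.

**Theorem 4.1 (Old losses are necessary).** Let $w\ge8$, $T\ge2w$ and $h=\lfloor w/2\rfloor$. Suppose that in round $t$ the learner may make $q$ exact queries, but only to losses $f_j$ with $j>t-h$. Then the minimax expected regret is $\gtrsim T$, for every finite $q$.

*Proof.* Let $n=\lfloor w/8\rfloor$ and $N=2qw$. Let $g$ be the indicator of the set of points $x=(c,y)/4$ with $c\in\Delta_N$ and $y\in[-1,1]$.

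In each phase of $2w$ rounds, draw $k\in[N]$ and $\zeta\in\{\pm1\}$ uniformly and independently. The losses of the phase are
$$-a'\gamma(c_k)\zeta y\ \text{ in rounds }1,\dots,n,\qquad-9a'c_k\ \text{ in rounds }n+h+1,\dots,2n+h,$$
and zero otherwise. For a small universal constant $a'>0$, they satisfy the standing assumptions.

Consider the run in which the first $n$ losses of the phase are replaced by zero. This run does not depend on $\zeta$. Through round $n+h$ it does not depend on $k$ either, and afterwards the first $n$ losses can no longer be queried.

Each of its at most $qw$ queries up to that round has $c_k>\frac12$ for at most one value of $k$. With probability at least $\frac12$, none of them does so for the drawn value. This event is independent of $\zeta$. On it, the real and modified runs coincide throughout the phase.

In the at least $w/4$ rounds $2n+h,\dots,w$, we have
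$$S_t=-\frac{a'n}w\big(9c_k+\gamma(c_k)\zeta y\big).$$
If $c_k\le\frac34$, the expression in parentheses has derivative at least $(9-8)(1-c_k)\ge\frac14$ along $e_k-c$. If $c_k>\frac34$, then $\zeta y\le0$ with conditional probability at least $\frac12$. In that case its derivative along $\zeta-y$ is at least one.

Since $n/w\ge\frac1{16}$, Lemma 1.1(b) gives a residual of at least $a'/128$ in either situation. This occurs with probability at least $\frac14$ in each of these rounds. Summing over the phases completes the proof. ∎

## 5 Conclusion

We have determined the minimax sliding-window local regret, up to universal constants, as a function of the horizon, the window, the query budget and the noise level. Optimal regret costs $\Theta(w^{3/2})$ exact gradients per round with randomization, $\Theta(w^2)$ without it, and $\Theta(w^3)$ under constant noise. Access to old losses cannot be replaced by more queries to recent ones.

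The lower bounds use constrained problems whose dimension grows with $q$ and $w$. The rates in fixed dimension and for bounded losses on all of $\mathbb R^d$ are not determined here. Neither is the sharp joint dependence on the Lipschitz, smoothness and diameter constants.
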